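\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cL{\mathcal{L}}
\def\fa{\mathfrak{a}}
\def\fn{\mathfrak{n}}
\def\e{\varepsilon}
\def\HS{\mathrm{HS}}

\begin{document}
\title{Mean Sharing of Normal Modes across an Imperfect Interface:\\
the Critical Dimension is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider waves in a body of $\R^n$ made of two components, joined along an interface where the conormal derivative equals $h$ times the jump of the solution. We ask to what extent the normal modes are shared by the two components. For a Lipschitz interface, bounded measurable coefficients and bounded $h\ge0$, we prove that the mean shared mass of the modes with frequency between $1$ and $\lambda$, averaged over the stiffness contrast, is at most $C\min\{1,\|h\|_\infty\lambda^{(n-3)/2}\}$. In the plane it follows that, for almost every contrast, almost every mode concentrates in one component. We then prove a matching lower bound, in every dimension $n\ge2$, for an explicit family of two blocks glued along a face, with $h$ constant and small, after averaging over the $2n$ elastic constants of the family. If $n\ge3$, then for a set of constants of positive measure the shared modes of this family have positive upper density.
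\end{abstract}

\section{Introduction}

This paper deals with the high frequency vibrations of a composite body $\Omega\subset\R^n$, $n\ge2$, with two components $\Omega_1$ and $\Omega_2$. The body is clamped on $\partial\Omega$. Across the interface $\Gamma$ the flux is continuous and equal to $h$ times the jump of the displacement. Mechanically, the two materials are held together by a layer of springs of stiffness $h$.

Monsurr\`o, Nandakumaran and Perugia \cite{MNP} study the exact controllability of this system with two controls, one in each component. Their observability inequality accordingly adds a measurement made in $\Omega_1$ to one made in $\Omega_2$. This suggests a question. Do the two measurements see the same normal modes, or does the spectrum split into two families, each visible from one side only? Geometric optics cannot decide this. Short waves are almost totally reflected by the springs, but a mode is a standing wave, and has unlimited time to leak through them.

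Let $\rho_i$ be the fraction of the mass of the $i$-th mode which lies in $\Omega_1$. We measure the sharing by the sum $S(\lambda)$ of $\rho_i(1-\rho_i)$ over the modes with frequency between $1$ and $\lambda$. Their number is of order $\lambda^n$. We multiply the stiffness of $\Omega_2$ by a contrast $\kappa$ and prove that
\begin{equation}\label{introup}
\lambda^{-n}\int_{\kappa_-}^{\kappa_+}S(\lambda)\,d\kappa\le C\min\big\{1,\|h\|_\infty\lambda^{(n-3)/2}\big\}.
\end{equation}
Here $\Gamma$ is Lipschitz, the coefficients are uniformly elliptic, bounded and measurable, $h\geq0$ is bounded, and nothing is assumed about $\partial\Omega$ or about the rays. For $n=2$ the spectrum therefore splits, up to a set of density zero, for almost every $\kappa$.

Our main result is that \eqref{introup} is sharp in both $h$ and $\lambda$, in every dimension. We give an explicit family of pairs of blocks, depending on $2n$ elastic constants, for which the average of $\lambda^{-n}S(\lambda)$ is bounded above and below by multiples of $\min\{1,h\lambda^{(n-3)/2}\}$, for all small constant $h$ and all large $\lambda$. In this family the mean shared mass is of order $h\lambda^{-1/2}$ if $n=2$, of order $h$ if $n=3$, and of order one as $\lambda\to\infty$ if $n\ge4$. In particular the planar splitting fails in space for a set of materials of positive measure, although the interface becomes opaque as the frequency grows.

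The exponent has a simple heuristic explanation. Two decoupled modes of frequency about $\lambda$ interact through a matrix element of typical size $h\lambda^{-(n-1)/2}$, whereas the eigenvalues have mean spacing $\lambda^{2-n}$. The ratio is $h\lambda^{(n-3)/2}$. The main difficulty in the lower bound is that the many non-resonant modes might screen this interaction. Estimated in absolute value, their contribution diverges logarithmically, which would destroy any positive proportion. We remove them by a triangular factorization which preserves their cancellations.

Two restrictions should be kept in mind. First, all results are averaged or generic in the material constants, and say nothing about a prescribed contrast; some such restriction is necessary (Remark \ref{remsym}). Second, the upper bound covers the inclusions $\overline\Omega_2\subset\Omega$ considered in \cite{MNP}, but in the family used for the lower bound the interface meets the outer boundary.

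Section 2 fixes the setting and collects the classical tools. Section 3 contains the lemmas behind \eqref{introup}. Section 4, the main part of the work, is devoted to the lower estimate. In Section 5 we state the theorem and derive its consequences.

For imperfect interfaces in the homogenization and control of waves we refer to \cite{DFM,FMP}. In mathematical physics the same condition is called a $\delta'$-interaction. See \cite{BEL} for its spectral theory on Lipschitz partitions, \cite{SWZ} for the dependence of eigenpairs on the coupling constants, and \cite{Gal} for high frequency resonances when the interface is smooth and strictly convex. For interfaces which transmit a fixed fraction of the energy, quantum ergodicity is studied in \cite{JSS} and observability in \cite{Gag}. The idea that modes localize when the leakage rate is smaller than the level spacing is Thouless' criterion; it was applied to coupled rooms, at the physical level of rigor, by Weaver and Lobkis \cite{WL}. The closest rigorous splitting result we know is that of Gomes \cite{Gom} for almost every mushroom billiard, which builds on Hassell's method of varying a parameter \cite{Has}. It rests on very accurate quasimodes and does not address the persistence of sharing. Section 3 adapts the arguments of Wegner \cite{Weg} and of spectral averaging \cite{SW}. The factorization in Section 4 is in the spirit of the Schrieffer--Wolff transformation and of the paracontrolled ansatz \cite{GIP}. We know of no earlier estimate of $S(\lambda)$, from above or from below, for a fixed imperfect interface.

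\section{Statement of the problem}

Let $\Omega\subset\R^n$ be a bounded open set and $\mathcal O$ a bounded Lipschitz domain. Set
\[
\Omega_1=\Omega\setminus\overline{\mathcal O},\qquad \Omega_2=\Omega\cap\mathcal O,\qquad \Gamma=\Omega\cap\partial\mathcal O,
\]
and suppose that $\Omega_1$ and $\Omega_2$ are not empty. The geometry of \cite{MNP} corresponds to $\overline{\mathcal O}\subset\Omega$. Let $A$ be a measurable symmetric matrix field and assume
\begin{equation}\label{hyp}
\alpha I\le A\le\beta I\ \text{ with }\alpha>0,\qquad 0\le h\in L^\infty(\Gamma),\qquad \bar h:=\|h\|_\infty>0 .
\end{equation}
For $\kappa>0$, the normal modes are the solutions of
\begin{equation}\label{pb}
\left\{\begin{array}{ll}
-\operatorname{div}(A\nabla u_1)=\mu u_1&\text{in }\Omega_1,\\
-\operatorname{div}(\kappa A\nabla u_2)=\mu u_2&\text{in }\Omega_2,\\
A\nabla u_1\cdot n_1=-\kappa A\nabla u_2\cdot n_2=-h(u_1-u_2)&\text{on }\Gamma,\\
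u=0&\text{on }\partial\Omega,
\end{array}\right.
\end{equation}
where $n_k$ is the outer normal of $\Omega_k$. (In \cite{MNP} the matrix is Lipschitz in all of $\Omega$; here it may jump on $\Gamma$.)

To be precise, let $X_k$ be the closure in $H^1(\Omega_k)$ of the restrictions of $C_c^\infty(\Omega)$, and put $\fa_k(v,v')=\int_{\Omega_k}A\nabla v\cdot\nabla v'$ and $\fa_k(v)=\fa_k(v,v)$. The self-adjoint operator $\cL$ in $L^2(\Omega_1)\times L^2(\Omega_2)$ is defined by the form
\[
\fa_1(u_1)+\kappa\,\fa_2(u_2)+\int_\Gamma h|u_1-u_2|^2\,d\sigma\qquad\text{on }H_\Gamma=X_1\times X_2 .
\]
Dropping the cross terms in the last integral gives $\cL_0=\cL_1\oplus\cL_2$, a pair of Robin operators. We denote by $(E_j,\phi_j)$ the real orthonormal eigenpairs of $\cL_1$, which do not depend on $\kappa$, and by $P_k$ the projection onto $L^2(\Omega_k)$.

\begin{definition}
Given an orthonormal eigenbasis $u^i$ of $\cL$, with eigenvalues $\mu_i=\lambda_i^2$, we set
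\[
\rho_i=\|u_1^i\|^2_{L^2(\Omega_1)},\qquad S(\lambda)=\sum_{1<\lambda_i\le\lambda}\rho_i(1-\rho_i).
\]
\end{definition}

If there are multiple eigenvalues, $S$ may depend on the basis. Our proofs bound $S$ from above and from below by measurable functions of the parameters which do not depend on the basis, so the results hold for every choice.

Throughout, $\Lambda=\lambda^2$ and $\|\cdot\|_\Gamma$ is the norm of $L^2(\Gamma)$. In this section and the next, $\kappa\in[\kappa_-,\kappa_+]\subset(0,\infty)$, and constants depend only on $\Omega,\mathcal O,\alpha,\beta,\kappa_\pm$.

\begin{lemma}\label{basic}
For $\lambda\ge1$ the following hold.
\begin{enumerate}
\item[(i)] $\|v\|_\Gamma^2\le C_0(\lambda\|v\|^2+\lambda^{-1}\fa_k(v))$ for $v\in X_k$.
\item[(ii)] $\cL$ and $\cL_1$ have at most $C\lambda^n$ eigenvalues in $[0,4\Lambda]$.
\item[(iii)] $\sum_{E_j\le4\Lambda}\|\phi_j\|_\Gamma^2\le C\lambda^n$.
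\end{enumerate}
\end{lemma}

\begin{proof}
Extension by zero embeds $X_2$ in $H^1(\mathcal O)$ and $X_1$ in $H^1(B\setminus\overline{\mathcal O})$, with $B$ a large ball. The trace inequality on these Lipschitz sets gives (i), and comparison with their Neumann Laplacians gives (ii). The form of $\cL_1+1$ is a Dirichlet form satisfying Nash's inequality, so $\|e^{-t(\cL_1+1)}\|_{L^2\to L^\infty}\le Ct^{-n/4}$ \cite[Section 2.4]{Dav}. Taking $t=1/\Lambda$, every unit vector in the span of the $\phi_j$ with $E_j\le4\Lambda$ is bounded by $C\lambda^{n/2}$, and so is its trace. Hence $\sum_{E_j\le4\Lambda}\phi_j^2\le C\lambda^n$ a.e.\ on $\Gamma$.
\end{proof}

We shall use twice the weak $(1,1)$ inequality for the Hilbert transform with values in a Hilbert space \cite[Chapter II, Section 5]{St1}. It implies that, for finitely many vectors $z_k$ and real numbers $s_k$, and for $y\ge0$,
\begin{equation}\label{weak}
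\Big|\Big\{E\in\R:\Big\|\sum_k\frac{z_k}{s_k-E-iy}\Big\|>s\Big\}\Big|\le\frac Cs\sum_k\|z_k\| .
\end{equation}
For $y>0$ one applies it to a sum of Poisson kernels; the case $y=0$ follows by Fatou's lemma.

\section{The upper estimate}

Fix $\lambda\ge1$. In this section we consider the eigenvalues in $(\Lambda,2\Lambda]$, and assume
\[
\tau:=\bar h\lambda^{(n-3)/2}\le\tau_0,
\]
where $\tau_0\le1$ is a small constant. In particular $\bar h\le\tau\lambda^{1/2}$.

The operators $\cL$ form a self-adjoint holomorphic family of type (B) in $\kappa$, with compact resolvent. Hence there is a complete system of real eigenpairs $(\mu_i(\kappa),u^i(\kappa))$ analytic in $\kappa$ \cite[Chapter VII, Sections 3 and 4]{Kato}. Differentiating the weak form of \eqref{pb} we get
\begin{equation}\label{FH}
\fa_2(u_2^i,u_2^{i'})=\dot\mu_i\,\delta_{ii'}\qquad\text{whenever }\mu_i(\kappa)=\mu_{i'}(\kappa).
\end{equation}
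Thus each branch is nondecreasing, and at most $C\lambda^n$ branches visit $(\Lambda,2\Lambda]$.

Put $f_j=h\phi_j|_\Gamma$. If $u$ is a mode whose eigenvalue $E$ is not an eigenvalue of $\cL_1$, testing with $(\phi_j,0)$ shows that $u_1=B_Eu_2$ in $\Omega_1$ and $hu_1=K_Eu_2$ on $\Gamma$, where
\[
B_Ef=\sum_j\frac{(f,f_j)_\Gamma}{E_j-E}\,\phi_j,\qquad K_Ef=\sum_j\frac{(f,f_j)_\Gamma}{E_j-E}\,f_j,\qquad f\in L^2(\Gamma).
\]
We mark with a prime the part of these sums with $E_j\le4\Lambda$, and with a double prime the rest. By Lemma \ref{basic}(i) and duality, $\sum_{E_j>4\Lambda}|(f,f_j)_\Gamma|^2/E_j\le C\bar h^2\lambda^{-1}\|f\|_\Gamma^2$. Therefore, for $E\in(\Lambda,2\Lambda]$,
\begin{equation}\label{tails}
\|B_E''\|^2\le C\bar h^2\lambda^{-3},\qquad\|K_E''\|\le C\bar h^2\lambda^{-1}.
\end{equation}

Let $\eta=\bar h\lambda^{-(n-1)/2}$ and $c_0=1/(4C_0)$. The \emph{resonant set} $I$ consists of those $E\in(\Lambda,2\Lambda]$ such that either $|E-E_j|\le\eta$ for some $E_j\le4\Lambda$, or $\|K_E'\|_\HS>c_0\lambda$. We put $I^c=(\Lambda,2\Lambda]\setminus I$. By Lemma \ref{basic} and \eqref{weak},
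\begin{equation}\label{sizeI}
|I|\le C\lambda^n\eta+C\bar h^2\lambda^{n-1}=C\Lambda(\tau+\tau^2)\le C\Lambda\tau .
\end{equation}
By \eqref{tails}, if $\tau_0$ is small, then
\begin{equation}\label{robin}
\|h-K_E\|\le2c_0\lambda\qquad\text{for }E\in I^c .
\end{equation}
We now show that, on average, the modes with eigenvalue in $I$ live in $\Omega_1$ and the others live in $\Omega_2$.

\begin{lemma}\label{inside}
We have $\displaystyle\int_{\kappa_-}^{\kappa_+}\sum_{\mu_i\in I}(1-\rho_i)\,d\kappa\le C\lambda^n\tau$.
\end{lemma}

\begin{proof}
A mode with $\mu_i\le2\Lambda$ has traces of squared norm at most $C\lambda$. Testing its equation with $(0,u_2^i)$ and using \eqref{FH}, we obtain $\Lambda(1-\rho_i)\le\kappa_+\dot\mu_i+C\bar h\lambda$. By monotonicity, $\int 1_I(\mu_i)\dot\mu_i\,d\kappa\le|I|$. Each branch thus contributes at most $C(|I|/\Lambda+\bar h/\lambda)\le C\tau$.
\end{proof}

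\begin{lemma}\label{outside}
We have $\displaystyle\int_{\kappa_-}^{\kappa_+}\sum_{\mu_i\in I^c}\rho_i\,d\kappa\le C\lambda^n\tau$.
\end{lemma}

\begin{proof}
Fix $E\in I^c$. Consider the pairs $(i,\kappa)$ with $\mu_i(\kappa)=E$. Label them by $r$, and write $\kappa_r$ for the contrast, $v^r=u_2^i(\kappa_r)$ and $\dot\mu_r=\dot\mu_i(\kappa_r)$. Then
\[
\kappa_r\,\fa_2(v^r,\psi)+((h-K_E)v^r,\psi)_\Gamma=E(v^r,\psi)\qquad\text{for all }\psi\in X_2 .
\]
The $v^r$ are $\fa_2$-orthogonal. For different contrasts this follows from the symmetry of $K_E$, and for equal contrasts from \eqref{FH}. For a finite linear combination $v$ of them, \eqref{robin} gives
\[
\Lambda\|v\|^2\le\kappa_+\fa_2(v)+2c_0\lambda\|v\|_\Gamma^2 .
\]
By Lemma \ref{basic}(i) and the choice of $c_0$, we deduce
\[
\Lambda\|v\|^2\le C\fa_2(v),\qquad\|v\|_\Gamma^2\le C\lambda^{-1}\fa_2(v).
\]
Since $v^r\ne0$, we have $\dot\mu_r=\fa_2(v^r)>0$, so each branch takes the value $E$ at most once. Moreover, the map $(z_r)\mapsto\sum z_r\dot\mu_r^{-1/2}v^r$ from $\ell^2$ to $L^2(\Gamma)$ has squared norm at most $C/\lambda$. Hence
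\[
\sum_r\frac{\|B_E'v^r\|^2}{\dot\mu_r}\le\frac C\lambda\|B_E'\|_\HS^2=\frac C\lambda\sum_{E_j\le4\Lambda}\frac{\|f_j\|_\Gamma^2}{(E_j-E)^2}.
\]
Integrating over $E\in I^c$ and changing variables on each branch, we find
\[
\int_{\kappa_-}^{\kappa_+}\sum_{\mu_i\in I^c}\|B'_{\mu_i}u_2^i\|^2d\kappa\le\frac{C\bar h^2\lambda^n}{\lambda\eta}=C\lambda^n\tau .
\]
Finally, $\|B''_{\mu_i}u_2^i\|^2\le C\bar h^2\lambda^{-2}\le C\tau$ for each mode, by \eqref{tails}.
\end{proof}

\section{The lower estimate}

Let $d=n-1$ and $Q=(1,2)^d$. We take
\[
\Omega=Q\times(-1,1),\qquad\Omega_1=Q\times(-1,0),\qquad\Omega_2=Q\times(0,1).
\]
The function $h\in(0,1]$ is constant, and the stiffness matrices are
\begin{equation}\label{model}
\kappa_1\operatorname{diag}(a_1,\dots,a_d,1)\ \text{ in }\Omega_1,\qquad
\kappa_2\operatorname{diag}(b_1x_1^2,\dots,b_dx_d^2,1)\ \text{ in }\Omega_2 .
\end{equation}
The parameter is $\xi=(\kappa_1,a,\kappa_2,b)\in[1,2]^{2n}$, and $\kappa_2$ plays the role of the contrast. All eigenvalues exceed $1$. We let $\xi$ and $E\in[\Lambda,2\Lambda]$ be independent and uniformly distributed, and write $\PP$ and $\EE$ for the corresponding probability and mean. In this section constants depend only on $n$.

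The operators $\cL_1$ and $\cL_2$ separate. In each tangential variable, their eigenfunctions and eigenvalues are built from
\[
e_m=\sqrt2\sin\pi m(x-1),\quad t_m=\pi^2m^2,\qquad
\tilde e_l=\sqrt{\frac{2}{x\log2}}\,\sin(\pi l\log_2x),\quad\tilde t_l=\frac14+\frac{\pi^2l^2}{\log^22},
\]
respectively, where $m,l\in\N=\{1,2,\dots\}$. In the normal variable we need the eigenvalues $\nu_p(\kappa)$ of $-v''$ on $(0,1)$ with $\kappa v'(0)=hv(0)$ and $v(1)=0$. Let $c_p>0$ be the value at $0$ of the normalized eigenfunction. The eigenfunctions are multiples of $\sin k(1-x)$, with $k\cot k=-h/\kappa$. This gives
\[
0\le\nu_p-\pi^2(p-\tfrac12)^2\le2h,\qquad\tfrac12\le c_p^2\le2,\qquad|\nu_p'(\kappa)|=h\kappa^{-2}c_p^2\le2h .
\]
In each of the sequences $t,\tilde t,\nu$, the terms of indices $p$ and $p'$ differ by at least $|p^2-p'^2|$. Hence an interval of length $L$ contains at most $C(1+\sqrt L)$ terms.

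We label the eigenfunctions of $\cL_1$ by $j=(m,p)$ and those of $\cL_2$ by $k=(l,q)$, now with $m,l\in\N^d$. Writing $t_m=(t_{m_1},\dots,t_{m_d})$, and likewise $\tilde t_l$, the eigenvalues are
\[
E_j=\kappa_1\big(a\cdot t_m+\nu_p(\kappa_1)\big),\qquad F_k=\kappa_2\big(b\cdot\tilde t_l+\nu_q(\kappa_2)\big).
\]
In this basis the coupling $\cL-\cL_0$ has only off-diagonal blocks, with entries
\[
-h\,c_p(\kappa_1)\,c_q(\kappa_2)\,U_{ml},\qquad U_{ml}=\prod_{i=1}^du_{m_il_i},
\]
where $u_{ml}=\int_1^2e_m\tilde e_l\,dx$ for scalar indices. The matrices $u$ and $U$ are orthogonal. Moreover
\begin{equation}\label{vdc}
u_{ml}^2\le C/\max(m,l).
\end{equation}
Indeed, the phases $\pi mx\pm\pi l\log_2x$ have second derivative of modulus at least $cl$ and, if $m\ge3l$, monotone first derivative at least $cm$. So \eqref{vdc} follows from van der Corput's lemma \cite[Chapter VIII, Section 1]{St2}.

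An index $j$ or $k$ is \emph{low} if all its $n$ entries are at most $\lambda$, and \emph{high} otherwise. Low eigenvalues are at most $C\Lambda$ and, for large $\lambda$, high ones are at least $4\Lambda$. The next lemma and its proof apply equally to the $F_k$.

\begin{lemma}\label{levels}
There is $h_*>0$ such that, for $h\le h_*$, large $\lambda$, fixed $E\in[\Lambda,2\Lambda]$ and low $j\ne j'$,
\begin{gather*}
\PP(|E_j-E|\le W)\le C\frac W\Lambda,\qquad
\PP(|E_j-E|\le W,\ |E_{j'}-E|\le W')\le C\frac{WW'}{\Lambda\,\Delta_{jj'}},
\end{gather*}
where $W,W'>0$ and $\Delta_{jj'}=|t_m-t_{m'}|_\infty+|p^2-p'^2|$.
\end{lemma}

\begin{proof}
Put $X=(E_j-E)/\kappa_1$ and $Z=(E_j-E_{j'})/\kappa_1$. We have $\partial_{\kappa_1}X\ge\Lambda/5$, which gives the first bound. For the second we may assume $W\le W'$, so that the event implies $|X|\le W$ and $|Z|\le2W'$. If $\Delta_{jj'}\le CW'$, the first bound suffices. Otherwise, either the event is empty, or $\delta:=|t_{m_i}-t_{m_i'}|\ge c\Delta_{jj'}$ for some $i$; in the latter case $\delta\ge1$.

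Freeze all parameters except $\kappa_1$ and $a_i$. Since $X$ increases in both, each level set of $X$ is a graph over an interval of values of $a_i$, and $|d\kappa_1/da_i|\le C$ on it. Along this graph $|dZ/da_i|\ge\delta-Ch\ge\delta/2$, if $h_*$ is small. In the variables $(X,a_i)$ we see that the event has measure at most $CWW'/(\Lambda\delta)$.
\end{proof}

From now on $h\le h_*$. Let $\e\in(0,1)$ be a small number, to be fixed at the end of the section; no constant $C$ or $c$ depends on it. Set
\begin{equation}\label{scales}
\tau=h\lambda^{(n-3)/2},\quad\gamma=\frac{h^2}\lambda,\quad\sigma=h\lambda^{-d/2},\quad
\eta=\max\Big\{\frac\sigma\e,\frac\gamma{\e^2}\Big\},\quad M=\frac{\tau^2}{\e^2}.
\end{equation}
Note that $\lambda^{n-2}\sigma=\tau$ and $\lambda^{n-2}\gamma=\tau^2$. Put $\ell=1$ if $d\ge2$ and $\ell=\log^2\lambda$ if $d=1$. We take $\lambda\ge\lambda_0(n,\e)$, so that $\eta\le1$ and $\ell\gamma\le\e^2\eta$.

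In the eigenbasis of $\cL_0$ we introduce the matrices
\[
D=\eta^{-1}(\cL_0-E-i\eta),\qquad w=|D|\ge1,\qquad V=\eta^{-1}(\cL-\cL_0).
\]
For an integer $r\ge0$, let $\Pi_r$ project onto the low indices with $2^r\le w<2^{r+1}$. Let $\Pi$ project onto all low indices, and put $\Pi_\infty=1-\Pi$. We denote by $\fn(s,X)$ the number of singular values of $X$ larger than $s$, and recall that
\begin{equation}\label{fan}
\fn(s+s',X+X')\le\fn(s,X)+\fn(s',X'),\qquad\fn(s,X)\le s^{-2}\|X\|_\HS^2 .
\end{equation}

We say that a function $g$ on $\R$ is \emph{of type $W$} if $g(t)=z(t-iW)^{-1}+g_0(t)$, where $|z|\le1$, $\|g_0\|_{L^1}\le C$, and $g_0$ has total variation at most $C/W$. Then $|\hat g(y)|\le C/(1+W|y|)$. For $W\ge\eta$ and $0\le\varsigma\le1$, two examples are
\begin{equation}\label{gex}
W^{-1}1_{[-W,W]}(t),\qquad
\frac{1_{\{|t-i\eta|\ge2W\}}+\varsigma\,1_{\{W\le|t-i\eta|<2W\}}}{t-i\eta}.
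\end{equation}
The following estimate contains the cancellations that we need.

\begin{lemma}\label{second}
Let $g$ be of type $W\ge2^{\max(r,r')}\eta$, and set $\Sigma=\eta\,\Pi_rV\,\Pi g(\cL_0-E)\,V\Pi_{r'}$. Then
\[
\EE\,\fn\big(s\e^22^{\frac{13}{28}(r+r')},\Sigma\big)\le CMs^{-3/2}\qquad\text{for }s\ge1 .
\]
\end{lemma}

\begin{proof}
The matrix $\Sigma$ has two diagonal blocks, which are treated in the same way. In the first one, the entry $(j,j')$ vanishes unless $j$ and $j'$ belong to $\Pi_r$ and $\Pi_{r'}$, and then it equals
\[
\frac{h^2}\eta c_pc_{p'}S_{mm'},\qquad S_{mm'}=\sum_{(l,q)\text{ low}}U_{ml}U_{m'l}\,c_q^2\,g(F_{l,q}-E).
\]
The sums $S_{mm'}$ do not depend on $(\kappa_1,a)$. We may therefore average first in $(\kappa_1,a)$, by Lemma \ref{levels}. All indices in this proof are low.

\emph{Step 1: mean squares.} Let
\[
\Theta(y)=\sum_qc_q^2e^{iy\kappa_2\nu_q},\qquad\Psi_{mm'}(y)=\sum_lU_{ml}U_{m'l}e^{iy\kappa_2b\cdot\tilde t_l}.
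\]
Fix $\kappa_2$ and write $\EE_b$ for the mean in $b$. Plancherel's theorem in $E$ shows that the mean of $|S_{mm'}|^2$ is at most
\begin{equation}\label{planch}
\frac C\Lambda\int_\R\frac{|\Theta(y)|^2}{(1+W|y|)^2}\,\EE_b|\Psi_{mm'}(y)|^2\,dy .
\end{equation}
Suppose that every interval of length $1/|J|$ contains at most $N$ of the real numbers $s_k$. Majorizing $1_J$ by a Fej\'er kernel gives $\int_J|\sum z_ke^{iys_k}|^2dy\le CN|J|\sum|z_k|^2$. Applying this in $y$, and then in each $b_i$, we obtain
\begin{equation}\label{sieve}
\int_J|\Theta|^2\le C\lambda|J|^{1/2}\ \text{ if }|J|\le1,\qquad
\EE_b|\Psi_{mm'}(y)|^2\le C(1+|y|^{-1/2})^d\sum_lU_{ml}^2U_{m'l}^2 .
\end{equation}
Call $s_{mm'}$ and $l_{mm'}$ the parts of \eqref{planch} with $|y|\le1$ and $|y|>1$. Since $U$ is orthogonal, $\sum_{m'}|\Psi_{mm'}|^2\le1$. Together with \eqref{sieve} and $\sum_{k\ge1}(1+Wk)^{-2}\le1/W$, this yields
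\begin{equation}\label{shortlong}
\sum_{m'}s_{mm'}\le\frac C\lambda,\qquad l_{mm'}\le\frac C{\lambda W}\sum_lU_{ml}^2U_{m'l}^2 .
\end{equation}

\emph{Step 2: entries with $j\neq j'$.} Let $\Sigma^{\rm off}$ be this part of the block. Lemma \ref{levels} gives
\[
\EE\|\Sigma^{\rm off}\|_\HS^2\le C2^{r+r'}\frac{h^4}\Lambda\sum_{m,m'}\Phi_{mm'}\,\EE|S_{mm'}|^2,\qquad
\Phi_{mm'}=\sum_{p,p':\,j\ne j'}\frac1{\Delta_{jj'}} .
\]
We have $\Delta_{jj'}\ge|m-m'|_\infty^2+|p-p'|^2$. If $m\ne m'$, we also have $\Delta_{jj'}\ge m_*+|p-p'|^2$, where $m_*=\min_im_i$. If $m=m'$, then $\Phi_{mm}\le C\log^2\lambda$. In all cases,
\[
\Phi_{mm'}\le C\lambda\,m_*^{-1/2}\qquad\text{and}\qquad\Phi_{mm'}\le C\lambda\prod_i(1+|m_i-m_i'|)^{-1/d}.
\]
The first bound and \eqref{shortlong} give $\sum\Phi_{mm'}s_{mm'}\le C\lambda^{d-1/2}$. Next consider scalar indices. Using \eqref{vdc} for $|m-m'|\le l$, and $\sum_{m'}u_{m'l}^2\le1$ for the other terms, we get
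\[
\sum_{m'}u_{m'l}^2(1+|m-m'|)^{-1/d}\le C\ell^{1/2}\,l^{-1/d}.
\]
Multiply by $u_{ml}^2$, sum over $m$ and $l$, and take the product over the $d$ variables. The second bound on $\Phi$ then gives $\sum\Phi_{mm'}l_{mm'}\le C\ell\lambda^{d-1}/W$. Since $h^4\lambda^{d-3}=M\e^2\gamma$, we arrive at
\[
\EE\|\Sigma^{\rm off}\|_\HS^2\le C2^{r+r'}M\e^2\big(\gamma\lambda^{1/2}+\ell\gamma/W\big).
\]
Here $\ell\gamma/W\le\e^22^{-(r+r')/2}$. Also $\Sigma=0$ unless $2^r,2^{r'}\le C\Lambda/\eta\le C\lambda^3/h^2$, and then
\[
\gamma\lambda^{1/2}2^{(r+r')/14}\le C\lambda^{-1/14}\le\e^2
\]
for $\lambda\geq\lambda_0$. Therefore $\EE\|\Sigma^{\rm off}\|_\HS^2\le CM\e^42^{\frac{13}{14}(r+r')}$, and \eqref{fan} gives the required bound for this part.

\emph{Step 3: entries with $j=j'$.} These occur only if $r=r'$. Put $\chi_m=\prod_i(\lambda/m_i)\geq1$. By \eqref{vdc}, $\sum_lU_{ml}^4\le C\chi_m\lambda^{-d}$. Since $|\Psi_{mm}|\le1$, the range $|y|\le\lambda^{-2}$ contributes at most $C/\Lambda$ to $s_{mm}$. By \eqref{sieve}, a dyadic range $|y|\sim y_0\in[\lambda^{-2},1]$ contributes at most $C\Lambda^{-1}\chi_m(\lambda\sqrt{y_0})^{1-d}$. Thus $s_{mm}\le C\ell\chi_m/\Lambda$ and, by \eqref{shortlong} and \eqref{scales},
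\[
\EE|h^2S_{mm}|^2\le C\chi_m\gamma\,(\ell\gamma+\sigma^2/W)\le C\chi_m\gamma\,\e^2\eta .
\]
On the other hand $\sum_{l,q}U_{ml}^2c_q^2\le2\lambda$. So \eqref{weak}, and Markov's inequality for the term $g_0$, give $\PP(h^2|S_{mm}|>t)\le C\gamma/t$. The geometric mean of this bound and of Chebyshev's bound is
\[
\PP\big(2h^2|S_{mm}|>s\e^2\eta\big)\le C\chi_m^{1/2}\frac\gamma{\e^2\eta}\,s^{-3/2}.
\]
Now $\sum_j\chi_m^{1/2}\le C\lambda^n$. By Lemma \ref{levels}, the mean number of diagonal entries of modulus larger than $s\e^2$ is at most $C2^r\lambda^{n-2}\gamma\e^{-2}s^{-3/2}=C2^rMs^{-3/2}$. Replacing $s$ by $s2^{13r/14}$ absorbs the factor $2^r$. We conclude by \eqref{fan}.
\end{proof}

Take the first function in \eqref{gex} with $W=2^{r+1}\eta$. Then $\Pi_{r'}V\Pi_rV\Pi_{r'}\le2^{r+1}\Sigma$, where $\Sigma$ has both outer indices equal to $r'$. Hence, for $r\ge r'$ and $s\ge1$,
\begin{equation}\label{first}
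\EE\,\fn\big(\sqrt{2s}\,\e\,2^{\frac r2+\frac{13}{28}r'},\Pi_rV\Pi_{r'}\big)\le CMs^{-3/2}.
\end{equation}

We can now show that the non-resonant modes do not screen the interaction. Set $G=\eta(\cL-E-i\eta)^{-1}$.

\begin{lemma}\label{born}
If $\e$ is small, then
\[
\EE\,\fn\Big(C\e^{3/2},\ \Pi_0\big(G-D^{-1}+D^{-1}VD^{-1}\big)\Pi_0\Big)\le CM\e^{3/4}.
\]
\end{lemma}

\begin{proof}
We first restrict all matrices to the indices with entries at most $K$, where $K\ge\lambda$. With $r,r'\in\{0,1,\dots,\infty\}$ and $\theta=27/56$, put
\[
T=\sum_{r>r'}\Pi_rV\Pi_{r'}+\frac12\sum_r\Pi_rV\Pi_r,\qquad
Y=w^\theta D^{-1}Tw^{-\theta},\qquad R=w^{-\theta}T^{\mathsf T}D^{-1}Tw^{-\theta},
\]
where ${}^{\mathsf T}$ is the transpose. Let $\tilde D=w^{-2\theta}D$, so that $\|\tilde D^{-1}\|\le1$. Since $V=T+T^{\mathsf T}$, we have the identity
\begin{equation}\label{factor}
\mathcal B:=w^{-\theta}(D+V)w^{-\theta}=(1+Y^{\mathsf T})\tilde D(1+Y)-R .
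\end{equation}
Splitting $T=\Pi T+\Pi_\infty T$ gives $Y=Y_0+Y_\infty$ and $R=R_0+R_\infty$. The matrices $Y_0$ and $R_0$ involve only low indices, and do not depend on $K$.

\emph{High indices.} Let $J$ send the basis vector $(m,p)$ to $c_p$ times the tangential basis vector $m$, and likewise on the other side. Then $V=-\eta^{-1}hJ^{\mathsf T}\mathcal UJ$, with $\|\mathcal U\|\le1$. For a diagonal matrix $f$, the number $\|Jf\|^2$ is the supremum of $\sum_pc_p^2|f_{m,p}|^2$ over the tangential indices of both sides. The spacing of the $\nu_p$, together with $\eta\le1$ and $\theta>1/4$, gives
\[
\|Jw^{-\theta}\|^2\le C,\qquad\|J\Pi_\infty w^{-1/2}\|^2\le C\sum_{p\geq1}\frac\eta{\Lambda+p^2}\le C\frac\eta\lambda .
\]
Hence $\|w^{-1/2}\Pi_\infty Tw^{-\theta}\|\le C\sqrt{\gamma/\eta}\le C\e$. It follows that $\|Y_\infty\|\le C\e$ and $\|R_\infty\|\le C\e^2$.

\emph{Low indices.} The block $\Pi_rT^{\mathsf T}\Pi D^{-1}T\Pi_{r'}$ is the matrix $\Sigma$ of Lemma \ref{second}, for the second function in \eqref{gex} with $W=2^{\max(r,r')}\eta$ and $\varsigma\in\{\frac12,\frac14\}$. Note that $\theta-\frac{13}{28}=\frac12-\theta=\frac1{56}$. Lemma \ref{second} and \eqref{first} therefore give, for $s\ge1$,
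\[
\EE\,\fn\big(s\e^22^{-\frac{r+r'}{56}},\Pi_rR_0\Pi_{r'}\big)+\EE\,\fn\big(\sqrt{2s}\,\e\,2^{-\frac{r+r'}{56}},\Pi_rY_0\Pi_{r'}\big)\le CMs^{-3/2}.
\]
Choose $s=\e^{-1/2}2^{(r+r')/112}$ and sum over $r,r'$ by \eqref{fan}. Both the thresholds and the right hand sides are summable. We obtain, with $\delta=C\e^{3/4}$, matrices $Y'$ and $R'$ such that
\[
\|Y'\|\le\delta,\qquad\|R'\|\le\delta^2,\qquad\operatorname{rank}(Y-Y')+\operatorname{rank}(R-R')\le\mathfrak r ,
\]
where the random integer $\mathfrak r$ is independent of $K$ and $\EE\,\mathfrak r\le CM\e^{3/4}$.

\emph{Inversion.} Let $\mathcal B'=(1+Y'^{\mathsf T})\tilde D(1+Y')-R'$. For small $\delta$ it is invertible, and
\[
\mathcal B'^{-1}=\tilde D^{-1}-Y'\tilde D^{-1}-\tilde D^{-1}Y'^{\mathsf T}+O(\delta^2)
\]
in operator norm. The matrix $\mathcal B$ is invertible because $\operatorname{Im}(D+V)=-1$. By \eqref{factor}, $\mathcal B-\mathcal B'$ has rank at most $2\mathfrak r$, and so has $\mathcal B^{-1}-\mathcal B'^{-1}$. Replacing $Y'$ by $Y$ in the last display costs rank at most $2\mathfrak r$. Since $Y\tilde D^{-1}+\tilde D^{-1}Y^{\mathsf T}=w^\theta D^{-1}VD^{-1}w^\theta$ and $w\ge1$, we conclude that
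\[
\fn\big(C\delta^2,(D+V)^{-1}-D^{-1}+D^{-1}VD^{-1}\big)\le4\mathfrak r .
\]
It remains to let $K\to\infty$. The eigenfunctions of $\cL_0$ span a dense subspace of $H_\Gamma$, and the form of $\cL-E-i\eta$ is coercive in modulus. By C\'ea's lemma, the finite matrices $\Pi_0(D+V)^{-1}\Pi_0$ converge to $\Pi_0G\Pi_0$. The bound on $\fn$ passes to the limit.
\end{proof}

Next we show that the resonant block $V_0=P_1\Pi_0V\Pi_0P_2$ is larger than this error.

\begin{lemma}\label{signal}
There is $c_1>0$ such that $\EE\,\fn(c_1\e,V_0)\ge c_1M$.
\end{lemma}

\begin{proof}
Fix $E$, and a small constant $c_2$. Consider the indices with $m_i,l_i\le c_2\lambda$ and $\pi^2p^2,\pi^2q^2\in[0.6E,0.7E]$. They are low. As $\kappa_1$ goes from $1$ to $2$, the level $E_j$ goes from below $E-\eta$ to above $E+\eta$, with speed at most $C\Lambda$. So $j$ belongs to $\Pi_0$ with probability at least $c\eta/\Lambda$. The same holds, independently, for $k$.

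For scalar indices, $\sum_mt_mu_{ml}^2=\|\tilde e_l'\|^2\le Cl^2$. Hence, if $l\le c\lambda$, at least half of $\sum_mu_{ml}^2=1$ comes from $m\le c_2\lambda$. The sum of $U_{ml}^2$ over the chosen $m,l$ is thus at least $c\lambda^d$, and
\begin{equation}\label{HSlow}
\EE\|V_0\|_\HS^2\ge c\,\frac{h^2}{\eta^2}\,\lambda^2\lambda^d\,\frac{\eta^2}{\Lambda^2}=c\tau^2=cM\e^2 .
\end{equation}

Let $N_k$ be the rank of $P_k\Pi_0$, and let $\nu=\lambda^{n-2}\eta=\max\{\sqrt M,M\}$. For fixed $E$, the numbers $N_1$ and $N_2$ are independent, with means at most $C\nu$. Since $\operatorname{rank}V_0\le\min\{N_1,N_1N_2\}$, we get $\EE\operatorname{rank}V_0\le C\min\{\nu,\nu^2\}=CM$. Moreover \eqref{first} gives $\EE\,\fn(s\e,V_0)\le CMs^{-3}$ for $s\ge2$. We insert these bounds in $\|V_0\|_\HS^2=\e^2\int_0^\infty2s\,\fn(s\e,V_0)\,ds$. For $s_0<2<s_1$, \eqref{HSlow} yields
\[
cM\le CMs_0^2+s_1^2\,\EE\,\fn(s_0\e,V_0)+CM/s_1 .
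\]
It suffices to take $s_0$ small and $s_1$ large.
\end{proof}

\begin{lemma}\label{lower}
There are $c,\lambda_0>0$, depending only on $n$, such that for $0<h\le h_*$ and $\lambda\ge\lambda_0$,
\[
\int_{[1,2]^{2n}}S(2\lambda)\,d\xi\ge c\lambda^n\min\{1,\tau\}.
\]
\end{lemma}

\begin{proof}
Let $G'=G\,1_{[0,4\Lambda]}(\cL)$, so that $\|G-G'\|\le\eta/\Lambda\le\e^2$ for large $\lambda$. We have $P_1D^{-1}P_2=0$, and $w<2$ on the range of $\Pi_0$, so $\fn(s/4,D^{-1}V_0D^{-1})\ge\fn(s,V_0)$. We now fix $\e$, depending only on $n$, so small that $C\e^{3/2}+\e^2\le c_1\e/8$ and $C\e^{3/4}\le c_1/2$, with the constants of Lemma \ref{born}. Lemmas \ref{born} and \ref{signal} and \eqref{fan} give $\EE\,\fn(c_1\e/8,P_1G'P_2)\ge c_1M/2$. Hence
\begin{equation}\label{cond}
\EE\|P_1G'P_2\|_\HS^2\ge c\tau^2 .
\end{equation}

Let $G_i'$ be the eigenvalue of $G'$ on $u^i$. We have $P_1G'P_2=[P_1,G']P_2$ and $\sum_{i'\ne i}|(P_1u^i,u^{i'})|^2=\rho_i(1-\rho_i)$. Therefore
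\[
\|P_1G'P_2\|_\HS^2\le\sum_{i\ne i'}|(P_1u^i,u^{i'})|^2|G_i'-G_{i'}'|^2\le4\sum_i|G_i'|^2\rho_i(1-\rho_i).
\]
Since $\int_\R|G_i'|^2dE\le\pi\eta$, it follows that
\begin{equation}\label{minorant}
S(2\lambda)\ge\frac1{4\pi\eta}\int_\Lambda^{2\Lambda}\|P_1G'P_2\|_\HS^2\,dE .
\end{equation}
By \eqref{cond}, the mean of the right hand side is at least $c\Lambda\tau^2/\eta=c\lambda^n\min\{\e\tau,\e^2\}$.
\end{proof}

\section{The sharing law and the critical dimension}

Collecting the two estimates, we obtain the main result.

\begin{theorem}\label{main}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] In the setting of Section 2, assume \eqref{hyp} and let $0<\kappa_-<\kappa_+<\infty$. Then, for all $\lambda\ge1$,
\[
\int_{\kappa_-}^{\kappa_+}S(\lambda)\,d\kappa\le C\lambda^n\min\{1,\bar h\lambda^{(n-3)/2}\},
\]
where $C$ depends only on $\Omega,\mathcal O,\alpha,\beta,\kappa_\pm$.
\item[(ii)] For the two blocks \eqref{model} there are $c,C,h_*,\lambda_*>0$, depending only on $n$, such that for every constant $h\in(0,h_*]$ and every $\lambda\ge\lambda_*$,
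\[
c\min\{1,h\lambda^{(n-3)/2}\}\le\lambda^{-n}\int_{[1,2]^{2n}}S(\lambda)\,d\xi\le C\min\{1,h\lambda^{(n-3)/2}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the eigenvalues in $(\Lambda,2\Lambda]$. If $\tau>\tau_0$, we use Lemma \ref{basic}(ii). Otherwise we bound $\rho_i(1-\rho_i)$ by $1-\rho_i$ for $\mu_i\in I$, and by $\rho_i$ for $\mu_i\in I^c$. The resulting sums are traces over eigenspaces, so they do not depend on the basis, and Lemmas \ref{inside} and \ref{outside} apply. In both cases the contribution is at most $C\lambda^n\min\{1,\tau\}$. This bound grows geometrically along dyadic values of $\Lambda$, and summation gives (i).

The upper bound in (ii) follows from (i) with $\kappa=\kappa_2$, since the ellipticity constants are uniform in $\xi$. The lower bound is Lemma \ref{lower}.
\end{proof}

Below, densities refer to the modes ordered by frequency. For fixed coefficients, the number $N(\lambda)$ of modes with $\lambda_i\le\lambda$ lies between $c\lambda^n$ and $C\lambda^n$ for large $\lambda$.

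\begin{corollary}[splitting in the plane]\label{plane}
Let $n=2$ and assume \eqref{hyp}. For almost every $\kappa>0$ and every eigenbasis, $S(\lambda)=O(\lambda^{3/2}\log^2\lambda)$. Moreover, there are disjoint sets $\mathcal J_1,\mathcal J_2$ of modes, each of positive lower density and with union of density one, such that
\[
\|u^i\|^2_{L^2(\Omega\setminus\Omega_k)}\le2\lambda_i^{-1/2}\log^3\lambda_i\qquad\text{for }i\in\mathcal J_k .
\]
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i), $\sum_{r\geq1}r^{-2}2^{-3r/2}S(2^r)$ is finite for almost every $\kappa$. This gives the first claim. Consequently, only $O(4^r/r)$ modes with $2^r<\lambda_i\le2^{r+1}$ satisfy $\rho_i(1-\rho_i)>\lambda_i^{-1/2}\log^3\lambda_i$. We discard these and the modes with $\lambda_i\leq2$. We put a remaining mode in $\mathcal J_1$ if $\rho_i\ge1/2$, and in $\mathcal J_2$ otherwise.

A ball in $\Omega_1$ supports $c\lambda^2$ orthonormal Dirichlet eigenfunctions on which the form of $\cL$ is at most $\lambda^2/2$. Each has at least half of its mass on the modes with $\lambda_i\le\lambda$. Hence $\sum_{\lambda_i\le\lambda}\rho_i\ge c\lambda^2/2$, and $\mathcal J_1$ has positive lower density. The same argument applies to $\mathcal J_2$.
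\end{proof}

\begin{corollary}[sharing in dimension three and higher]
Let $n\ge3$ and $0<h\le h_*$. Put $\delta=ch$ if $n=3$ and $\delta=c$ if $n\ge4$, where $c>0$ is small and depends only on $n$. There is a set of parameters $\xi$ of positive measure for which, in every eigenbasis of the blocks \eqref{model}, the modes with $\delta\le\rho_i\le1-\delta$ have upper density at least $\delta$.
\end{corollary}

\begin{proof}
Put $\delta_0=h$ if $n=3$ and $\delta_0=1$ if $n\geq4$. The right hand side of \eqref{minorant}, divided by $\lambda^n$, is bounded uniformly in $\xi$, and its mean is at least $c\delta_0$ for large $\lambda$. By the reverse Fatou lemma along integer $\lambda$, we have $\limsup S(\lambda)/N(\lambda)\ge c'\delta_0$ on a set of positive measure. Since
\[
S(\lambda)\le\delta N(\lambda)+\tfrac14\#\{i:\lambda_i\le\lambda,\ \delta\le\rho_i\le1-\delta\},
\]
it suffices to take $\delta=c'\delta_0/2$.
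\end{proof}

\begin{remark}\label{remsym}
The exceptional contrasts in Corollary \ref{plane} cannot be removed. For the two blocks with $A=I$ and $\kappa=1$, there is an eigenbasis of functions which are even or odd in $x_n$, and then $\rho_i=1/2$ for all $i$. Theorem \ref{main} says that in the plane sharing by a positive proportion of the modes is confined to a null set of contrasts, while from dimension three on it need not be.
\end{remark}

We end by returning to the two measurements of \cite{MNP}. The wave $z=\cos(\lambda_it)u^i$ has energy $\lambda_i^2/2$. For $\lambda_i\ge1$ and any $\omega_1\subset\Omega_1$,
\[
\int_0^T\!\!\int_{\omega_1}\big(|z'|^2+|z|^2\big)\,dx\,dt\le T\lambda_i^2\rho_i ,
\]
and the same holds on $\omega_2\subset\Omega_2$ with $1-\rho_i$. In the plane, for almost every contrast, the two measurements therefore divide the spectrum between them. Almost every mode is asymptotically invisible to one of the two, and each of them misses a positive proportion of the modes, however large the fixed time $T$ and the regions $\omega_k\subset\Omega_k$ may be.

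\end{document}
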